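# A Helly-Type Theorem for k-Adaptive Most Vital Arcs on Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *k-adaptive ℓ-most-vital-arcs problem*, an interdictor prepares k policies of ℓ arcs each against m possible evaders. Suppose that every kℓ+1 evaders can be handled in this way. Can all of them be handled by K(k,ℓ) policies of L(ℓ) arcs each, however large m and the network are? We show that, on a class of acyclic networks, the answer is yes if and only if the class excludes a structure that we call a *relay*. The same condition decides whether one randomized policy can be replaced by boundedly many contingency plans, again with a larger budget. For acyclic networks that exclude a fixed chain of parallel bundles, and for fixed ℓ, we give a polynomial-time algorithm that attains the optimal k-policy value with k·polylog(k) policies and a constant-factor larger budget.

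**Keywords.** Shortest path interdiction, k-adaptability, Helly-type theorems, bicriteria approximation.

## 1 Introduction

The *k-adaptive ℓ-most-vital-arcs problem* (AVA$_{k,\ell}$) was introduced by Wrabetz, Lamperski and Prokopyev [14]. Its input is a directed graph $G=(N,A)$, nodes $s,t$, and costs $c^{(1)},\dots,c^{(m)}\in\mathbb R^A_{\ge0}$, one vector for each *evader* (scenario). An *ℓ-policy* is a set of at most ℓ arcs. Let $Z_i(G\setminus X)$ be the shortest s-t distance of evader $i$ after $X$ is removed, or $\infty$ if no path remains. For $I\subseteq[m]$, put

$$\mathrm{val}_{k,\ell}(I):=\max_{\ell\text{-policies }X_1,\dots,X_k}\ \min_{i\in I}\ \max_{j\in[k]}Z_i(G\setminus X_j).$$

The problem asks for $\mathrm{val}_{k,\ell}:=\mathrm{val}_{k,\ell}([m])$. Given a target α, a path is *short* for $i$ if its cost is below α. A policy *stops* $i$ if it meets every short path of $i$.

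In [14], the problem is shown to be NP-hard on a bundle of parallel paths and, for ℓ=1, on a chain of diamonds. A k-center-style greedy algorithm solves it on extension-parallel graphs when ℓ=1. That case has a further property. An extension-parallel graph is a parallel composition of pieces, each with an arc common to all its paths. So one arc can stop an evader exactly when its short paths lie in one piece. Consequently, whenever k policies fail, some k+1 evaders already show it.

We ask on which networks a few evaders can certify failure. Consider two upper bounds on $\mathrm{val}_{k,\ell}$:

- $\mathrm{loc}_{k,\ell}$ is the minimum of $\mathrm{val}_{k,\ell}(I)$ over sets $I$ of at most $k\ell+1$ evaders.
- $\mathrm{rand}_{k,\ell}$ is the largest target for which some random ℓ-policy stops each evader with probability at least $1/k$.

The number $k\ell+1$ cannot be lowered, since on a wide bundle any $k\ell$ single-path evaders can be stopped. We want $\mathrm{val}_{K,L}$ to reach these bounds, with $K$ and $L$ independent of the instance. We also require $L$ to be independent of $k$, since otherwise all policies could be merged into one.

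Our results concern acyclic networks and can be summarized as follows.

- In Section 2, we show that large *relays* rule out such $K$ and $L$ for both bounds.
- In Section 3, we show that relays are the only obstruction, for every ℓ and every class of acyclic networks. This also characterizes the classes in which all families of s-t paths have the Erdős–Pósa property.
- In Section 4, we consider networks without a chain of $h$ bundles of width $w$. For fixed $h,w,\ell$, we reach $\mathrm{rand}_{k,\ell}$, and hence the optimum, in polynomial time with $k\,\mathrm{polylog}(k)$ policies of $4hw\ell$ arcs. For ℓ=1, $O(k\log k)$ policies of fewer than $w$ arcs suffice. Section 2.2 shows that this order is optimal for reaching $\mathrm{rand}_{k,1}$.

For fixed ℓ, the greedy set cover algorithm attains the optimal value with $O(k\log m)$ policies. We know of no earlier guarantee for this problem that is independent of $m$ and the network size, apart from the exact case in [14]. Bounds on the number of policies in single-level robust optimization appear in [11], and randomized flow interdiction is studied in [5]. Marx and Wollan [12] characterize an Erdős–Pósa property of paths by restricting the demand pattern, whereas we restrict the network.

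Section 3 follows the scheme of Alon and Kleitman [3]: a fractional Helly statement, duality, and a weak net. See [1, 8] for abstract versions. Our way of fixing coordinates resembles the sunflower argument [6]. Section 4 borrows from heavy-path decomposition [13] and from the stabbing of interval chains [2]. The example in Section 2.2 is in the spirit of the ε-net lower bound of [10].

Next, we give the definitions. A *network* is an acyclic directed graph in which every node lies on an s-t path. A *path* is an s-t path unless other ends are named. Write $u\preceq v$ if $v$ is reachable from $u$, and let $[u,v]:=\{x:u\preceq x\preceq v\}$. For arcs, $a\prec b$ means $\mathrm{head}(a)\preceq\mathrm{tail}(b)$.

We number the nodes topologically. An arc $(u,v)$ *crosses* $x$ if $u\le x<v$. The arcs crossing $x\neq t$ are pairwise incomparable, and every path contains exactly one of them.

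**Definition 1.1.** Nodes $s\prec u_1\preceq v_1\prec u_2\preceq\dots\prec u_r\preceq v_r\prec t$ define the *zones* $Y_0=\{s\}$, $Y_q=[u_q,v_q]$ for $q\in[r]$, and $Y_{r+1}=\{t\}$. They form an *r-relay* if, for all $p<q$, there are $r$ arc-disjoint paths from $Y_p$ to $Y_q$.

**Definition 1.2.** Let $w\ge2$. A pair $(u,v)$ is *wide* if there are $w$ pairwise incomparable arcs, each on some u-v path. An *(h,w)-chain* is a sequence $v_0,\dots,v_h$ in which all consecutive pairs are wide.

Let $B_{h,w}$ be the series composition of $h$ bundles of $w$ two-arc paths. The hard instances of [14] are $B_{1,w}$ and $B_{h,2}$. The junction nodes of $B_{r+1,r}$ form an r-relay.

An r-relay contains relays of all smaller orders. If $r\ge\max\{2h,w\}$, it also yields the (h,w)-chain $u_1,v_2,v_4,\dots,v_{2h}$: take the arcs crossing $v_{2z-1}$ on the paths from $Y_{2z-1}$ to $Y_{2z}$. Thus excluding a chain excludes a relay. Extension-parallel graphs exclude a chain, as do networks of bounded depth and networks with at most one path between any two inner nodes.

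## 2 Lower bounds

### 2.1 Relays

We first embed hitting set into an arbitrary relay. This extends the set cover reduction of [14].

**Lemma 2.1.** *Let $G$ have a 2n-relay, and let $\alpha=1$. There are arcs $e_1,\dots,e_n$, and an evader for each nonempty $S\subseteq[n]$, such that:*

*(a) $e_z$ stops $S$ whenever $z\in S$;*

*(b) if $K$ policies of size at most $L<2n$ stop a family $\mathcal S$ of these evaders, then some $KL$ elements of $[n]$ hit every set in $\mathcal S$.*

*Proof.* Choose $e_z$ on a path from $v_{2z-1}$ to $u_{2z}$. Evader $S$ has cost 0 on the arcs of all paths that contain $\{e_z:z\in S\}$, and cost 1 elsewhere. For $z\in S$, the only zero-cost arc crossing $\mathrm{tail}(e_z)$ is $e_z$. This gives (a).

Let $F_z$ be the set of arcs with both ends in $[u_{2z-1},v_{2z}]$. These sets are pairwise disjoint. Suppose that $|X|<2n$ and that $X$ misses $F_z$ for all $z\in S=\{z_1<\dots<z_p\}$. Then $G\setminus X$ has paths from $s$ to $Y_{2z_1-1}$, from each $Y_{2z_j}$ to $Y_{2z_{j+1}-1}$, and from $Y_{2z_p}$ to $t$. Within $F_z$, every node of $Y_{2z-1}$ reaches every node of $Y_{2z}$ through $e_z$. Concatenating gives a zero-cost path, so $X$ does not stop $S$. Hence the indices $z$ for which some policy meets $F_z$ hit every set in $\mathcal S$. □

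**Theorem 2.1.** *If $G$ has a 2n-relay and $n>2KL$, then some instance on $G$ has $\mathrm{loc}_{1,1}\ge1$, $\mathrm{rand}_{2,1}\ge1$ and $\mathrm{val}_{K,L}=0$.*

*Proof.* Take all sets $S$ with $|S|>n/2$. Any two of them intersect, and a uniformly random $e_z$ stops each with probability above $1/2$. A hitting set needs at least $n/2$ elements. □

Unless FPT = W[1], there is no computable $F$ for which a polynomial-time algorithm distinguishes set systems with a hitting set of size $k$ from those with none of size $F(k)$ [9]. So Lemma 2.1 also gives:

**Corollary 2.1.** *Suppose that a member of a class $\mathcal G$, together with an r-relay in it, can be constructed in time polynomial in $r$. Let $L$ be a constant and $K$ a computable function. Unless FPT = W[1], no polynomial-time algorithm on $\mathcal G$ always returns $K(k)$ policies of size at most $L$ with value at least $\mathrm{val}_{k,1}$.*

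### 2.2 A logarithmic gap without chains

**Theorem 2.2.** *For infinitely many $k$, there is an instance with no (3,2)-chain and with $\mathrm{rand}_{k,1}\ge1$, in which $\mathrm{val}_{K,L}>0$ requires $KL=\Omega(k\log k)$.*

*Proof.* Take $q$ layers of $M=16\cdot64^{2q}$ nodes each. Join each node to each node of every later layer, independently with probability $32/M$.

The expected number of pairs of distinct, internally disjoint paths with common ends is at most $4^q32^{2q}=M/16$. Indeed, there are at most $4^q$ choices of layers, and such a pair has equally many nodes and arcs. The probability that some two sets of size $M/4$ in different layers have no arc between them is at most $q^24^Me^{-2M}<1/2$. So some outcome has at most $M/4$ such pairs of paths and no such pair of sets. Delete one node from each pair of paths. Now any two nodes are joined by at most one path.

Replace each node $v$ by an arc $(v^-,v^+)$, and add the arcs $(s,v^-)$ and $(v^+,t)$. The middle pair of a (3,2)-chain would give two paths between inner nodes, so there is no such chain.

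For each path with at least $q/2$ arcs of the form $(v^-,v^+)$, create an evader with cost 0 on that path and cost 1 elsewhere. A uniformly random arc of this form stops each evader with probability at least $1/k$, where $k=2M$.

Let $X$ be a set of at most $qM/8$ arcs, and charge each to an incident original node. At least $q/2$ layers retain $M/2$ undeleted, uncharged nodes. By induction, at least $M/4$ of these nodes in each such layer end a path of retained nodes through all the earlier such layers. Thus some evader avoids $X$. Hence $KL>qk/16$, and $q=\Theta(\log k)$. □

## 3 Networks without large relays

In this section, $G$ has no r-relay. For disjoint node sets $Y,Y'$, fix a set $C(Y,Y')$ of fewer than $r$ arcs that meets all paths from $Y$ to $Y'$. If no such set exists, put $C(Y,Y')=\emptyset$. By Menger's theorem:

(∗) *For any zones as in Definition 1.1, there are $p<q$ such that $C(Y_p,Y_q)$ meets every path from $Y_p$ to $Y_q$.*

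### 3.1 From a random policy to contingency plans

Here and in Section 4, we set $\alpha=\mathrm{rand}_{k,\ell}$ and write the random policy as a tuple $(a_1,\dots,a_\ell)$, padding it if necessary. After a random permutation, all coordinates have the same distribution $y$ on $A$. The event $W_i$ that the tuple stops $i$ has probability at least $1/k$.

For fixed ℓ, the target and the distribution can be found in polynomial time by linear programming over all ℓ-policies. We may assume $k\le m$, because $\mathrm{rand}_{k,\ell}$ is constant for $k\ge m$.

**Theorem 3.1.** *If $G$ has no r-relay, then $\mathrm{val}_{K,L}\ge\mathrm{rand}_{k,\ell}$ with $L=O(r^3\ell^3)$ and with $K$ depending only on $r,\ell,k$. For fixed $r$ and ℓ, the number $K$ is polynomial in $k$, and the policies can be found in polynomial time.*

*Proof.* Put
$$\rho_0=1/k,\qquad \rho_{j+1}=(\rho_j/2\ell)^2,\qquad \rho=\rho_\ell,\qquad \eta=1/(2\ell(r+2)).$$

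*The policies.* Define *lanes* $\Lambda_1,\Lambda_2,\dots$ greedily. To form $\Lambda_n$, choose a path with the largest y-mass outside the earlier lanes, and take its arcs outside those lanes. The masses $y(\Lambda_n)$ are nonincreasing and sum to at most 1. So every path has mass at most $1/(n+1)$ outside the first $n$ lanes. Keep the first $1/\rho$ lanes.

Scan each lane along its path. *Mark* an arc whenever the mass since the previous mark, including that arc, exceeds $\eta\rho$. There are at most $1/(\eta\rho)$ marks, and each run of unmarked arcs has mass at most $\eta\rho$.

For a sequence of at most $1/\eta$ marks $b_1\prec b_2\prec\cdots$ in one lane, consider $\{s\}$, $\{t\}$ and the intervals $[\mathrm{head}(b_q),\mathrm{tail}(b_{q+1})]$. The *block* of the sequence consists of these marks and the sets $C(Y,Y')$ for all pairs of the sets just listed. Our policies are the unions of at most ℓ blocks. Each has $O(\ell r/\eta^2)=O(r^3\ell^3)$ arcs, and there are at most $(1+1/(\eta\rho))^{\ell/\eta}$ of them.

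*Fixing coordinates.* Fix an evader $i$, and start with $W=W_i$ and $J=\emptyset$. We maintain $\Pr(W)\ge\rho_{|J|}$. Suppose that some $j\notin J$ and some path $P$ satisfy $\Pr(a_j\in P\mid W)\ge1/\ell$. Put $\theta=\rho_{|J|}/\ell$ and $n=\lfloor2/\theta\rfloor\le1/\rho$. The mass of $P$ outside the first $n$ lanes is below $\theta/2$. So one of those lanes Λ has
$$\Pr(W,\ a_j\in\Lambda)\ge\theta/(2n)\ge\rho_{|J|+1}.$$
Replace $W$ by this event, add $j$ to $J$, and repeat.

At the end, $\Pr(W)\ge\rho$. For $j\in J$, the distribution $x_j$ of $a_j$ given $W$ is supported on one lane, and $x_j\le y/\rho$. Scan that lane, and *select* a mark whenever the $x_j$-mass since the last selected mark, including the current one, exceeds η. At most $1/\eta$ marks are selected. They cut the rest of the lane into stretches of $x_j$-mass at most $2\eta$. Let $X$ be the union, over $j\in J$, of the blocks of the selected sequences.

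*$X$ stops $i$.* Let $P$ be a short path of $i$. On $W$ the tuple always meets $P$, so $\Pr(a_j\in P\mid W)\ge1/\ell$ for some $j$. By the stopping rule, $j\in J$. If $P$ contains no selected mark, then it meets at least $1/(2\ell\eta)=r+2$ stretches of that lane. At least $r$ of these lie between two selected marks. Their intervals, together with $\{s\}$ and $\{t\}$, are zones that $P$ visits in order. By (∗), $P$ meets $X$. □

### 3.2 From few evaders to a random policy

We use Ramsey's theorem and a result of Fishburn and Graham [7]. The latter states that, for every $d$, each sufficiently large square array of distinct numbers has a $d\times d$ subarray whose rows are all monotone in one direction and whose columns are all monotone in one direction.

**Theorem 3.2.** *There are $L_0=L_0(r,\ell)$ and $k_0=k_0(r,\ell,k)$ such that $\mathrm{rand}_{k_0,L_0}\ge\mathrm{loc}_{k,\ell}$ on every network with no r-relay.*

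*Proof.* Let $\alpha=\mathrm{loc}_{k,\ell}$. Choose the following numbers.

- $q$ is an array size that suffices for $d=3r$.
- $n$ is such that every colouring of the $(\ell+1)$-subsets of $[n]$ with $\binom{\ell+1}2$ colours has a homogeneous set of size $2q+\ell-1$.
- $M$ is such that every good/bad colouring of the $(\ell+1)$-subsets of $[M]$ has an all-good $n$-set or an all-bad $(k\ell+1)$-set.

Only $M$ depends on $k$. Put $k_0=n\binom Mn$. We specify $L_0$ below.

If the theorem fails, the minimax theorem gives a distribution on evaders under which every $L_0$-policy stops a random evader with probability below $1/k_0$. Draw $i_1,\dots,i_M$ independently from it. Call an $(\ell+1)$-set $I\subseteq[M]$ *good* if one ℓ-policy stops all $i_p$ with $p\in I$. Let $T_I$ be the first such policy in a fixed order. By the choice of α and the pigeonhole principle, any $k\ell+1$ indices contain a good set.

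For each $n$-set $R\subseteq[M]$ and each $p\in R$, let $U_{R,p}$ be the union of $T_I$ over all good $I\subseteq R\setminus\{p\}$. Consider $\{s\}$, $\{t\}$ and all nonempty intervals whose two endpoints are ends of arcs in $U_{R,p}$. Let $X_{R,p}$ consist of $U_{R,p}$ and the sets $C(Y,Y')$ for all disjoint pairs of these sets. Its size is bounded in terms of $n,r,\ell$, and we take this bound as $L_0$.

The set $X_{R,p}$ is independent of $i_p$. By a union bound, there is an outcome in which no $X_{R,p}$ stops $i_p$. Fix this outcome and an all-good $n$-set $R$. For $p\in R$, choose a short path $P_p$ of $i_p$ that avoids $X_{R,p}$.

For each $(\ell+1)$-set $I\subseteq R$, the $\ell+1$ paths indexed by $I$ all meet $T_I$. So two of them share an arc of $T_I$. Colour $I$ by the positions of these two indices in $I$, and take a homogeneous set of size $2q+\ell-1$.

In this set, place two blocks $V,V'$ of $q$ consecutive indices at the two distinguished positions. The remaining $\ell-1$ indices fill the other positions. For $a\in V$ and $b\in V'$, let $I(a,b)$ consist of $a$, $b$ and those $\ell-1$ indices. We obtain arcs
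$$e(a,b)\in T_{I(a,b)}\cap P_a\cap P_b.$$
For every other $p\in V\cup V'$, we have $e(a,b)\in U_{R,p}$, and so $e(a,b)\notin P_p$. In particular, these arcs are distinct.

Rank the arcs by a linear extension of $\prec$, and take a monotone $3r\times3r$ subarray. Rename its row paths $P_1,\dots,P_{3r}$ and its column paths $Q_1,\dots,Q_{3r}$, reversing either order if needed. Arcs in one row or column lie on a common path. Hence $e(a,b)\prec e(a+1,b)$ and $e(a,b)\prec e(a,b+1)$.

Define zones by
$$u_z=\mathrm{head}\,e(3z-2,3z-2),\qquad v_z=\mathrm{tail}\,e(3z,3z),\qquad z\in[r].$$
Zone $Y_z$ contains both ends of $e(3z-1,3z-1)$. The arcs defining the zones come from rows and columns whose numbers are not 2 modulo 3. Therefore every $P_a$ and $Q_a$ with $a\equiv2\pmod3$ avoids all the sets $C(Y_z,Y_{z'})$.

For $1\le z<z'\le r$, follow $P_{3z-1}$ from $Y_z$ to $e(3z-1,3z'-1)$, and then follow $Q_{3z'-1}$ to $Y_{z'}$. If one of the two zones is $\{s\}$ or $\{t\}$, a single such row path joins them. So every pair of zones is joined by a path that avoids its set $C(Y_z,Y_{z'})$. This contradicts (∗). □

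### 3.3 The characterization

**Theorem 3.3.** *For any class $\mathcal G$ of acyclic networks, the following are equivalent.*

*(i) For some $r$, no member of $\mathcal G$ has an r-relay.*

*(ii) There are functions $K(k,\ell)$ and $L(\ell)$ such that $\mathrm{val}_{K,L}\ge\mathrm{loc}_{k,\ell}$ for all $k,\ell$ and all instances on $\mathcal G$.*

*(iii) There are functions $K(k,\ell)$ and $L(\ell)$ such that $\mathrm{val}_{K,L}\ge\mathrm{rand}_{k,\ell}$ for all $k,\ell$ and all instances on $\mathcal G$.*

*Proof.* By Theorem 2.1, each of (ii) and (iii) implies (i). By Theorem 3.1, (i) implies (iii). For (ii), apply Theorem 3.2 and then Theorem 3.1 with parameters $k_0,L_0$. The resulting budget is $O(r^3L_0^3)$, which does not depend on $k$. □

**Corollary 3.1.** *Condition (i) holds if and only if there is a function $f$ with the following property. Every family of s-t paths in a member of $\mathcal G$ either contains $\ell+1$ arc-disjoint paths or is met by $f(\ell)$ arcs.*

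*Proof.* Assume (i). Give each path of the family an evader with cost 0 on it and cost 1 elsewhere. If no $\ell+1$ paths are arc-disjoint, then $\mathrm{loc}_{1,\ell}\ge1$. So $f(\ell)=K(1,\ell)L(\ell)$ works. Conversely, the short paths in the proof of Theorem 2.1 pairwise share an arc, and fewer than $n/2$ arcs cannot meet them all. □

## 4 Nearly linearly many policies on networks without chains

In this section, $G$ has no (h,w)-chain. The *level* of a node $v$ is the largest $q$ such that a (q,w)-chain ends at $v$. Levels lie in $\{0,\dots,h-1\}$ and are nondecreasing along paths. No pair of nodes at the same level is wide. A node set is *convex* if it contains $[u,v]$ whenever it contains $u$ and $v$.

Given disjoint convex sets, called *cells*, we use the following terms.

- The arcs with both ends in a given cell form a *lane*, ordered by the numbers of their tails. Every other arc is a lane by itself.
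- The *gate* $\Gamma(a)$ consists of the arcs in the lane of $a$ that cross $\mathrm{tail}(a)$.
- Let $C\ne C'$ be cells. The *portals* of $C$ for $C'$ are the tails of arcs that leave $C$ and whose heads reach $C'$, and the heads of arcs that enter $C$ and whose tails are reachable from $C'$.

By convexity:

(∗∗) *A path that contains arcs $a'$ and $a''$ of one lane meets $\Gamma(a)$ for every $a$ between them in that lane, ends included.*

**Lemma 4.1.** *Let $y$ be a distribution on $A$, let $0<\varepsilon\le1/2$, and let $H=\lceil\log_2(1/\varepsilon)\rceil$. There are cells, each within one level and computable in polynomial time for fixed $w$, such that:*

*(a) every path lies in at most $D:=20hwH$ lanes, apart from arcs of total y-mass at most $2h\varepsilon$;*

*(b) every gate has fewer than $w$ arcs;*

*(c) a cell has fewer than $2w$ portals for any other cell at its level.*

*Proof.* Among the arcs with both ends at the level of $v$, let $f(v)$ be the mass of those whose head reaches $v$. Let $g(v)$ be the mass of those whose tail is reachable from $v$. Within a level, $f$ is nondecreasing and $g$ is nonincreasing along paths. Group the nodes with $f,g>\varepsilon$ into *classes* according to their level, $\lceil\log_2f\rceil$ and $\lceil\log_2g\rceil$. Classes are convex, and a path meets at most $2H$ classes per level.

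Let $x_1,\dots,x_p$ be the $\preceq$-minimal nodes of the class of $v$ that reach $v$, and suppose $p\ge2$. The first arcs of paths from these nodes to $v$ are pairwise incomparable. If some arc $a$ were counted in $w$ of the values $f(x_j)$, then $(\mathrm{head}(a),v)$ would be wide. Hence
$$p\,f(v)/2<\sum_jf(x_j)\le(w-1)f(v),$$
and so $p<2w$. Symmetrically, $v$ reaches fewer than $2w$ maximal nodes of its class.

Label $v$ with the lowest-numbered such minimal node and the lowest-numbered such maximal node. Nodes with the same class and the same labels form a cell. Each label changes monotonically along a path within a class. So cells are convex, and a path meets fewer than $4w$ cells per class.

(a) Within a level, a path consists of an initial run of nodes with $f\le\varepsilon$, some runs inside cells, and a final run with $g\le\varepsilon$. The arcs inside the initial run have mass at most ε, and so do those inside the final run. There are at most $h(8wH+2)\le10hwH$ runs in all. Each contributes at most one cell lane and one arc joining it to the next run.

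(b) The arcs of a gate in a cell are pairwise incomparable. They lie between the two labels of the cell, which are at the same level.

(c) The arcs leaving $C$ are pairwise incomparable, by convexity. Those whose heads reach $C'$ lie between the minimal label of $C$ and the maximal label of $C'$. So there are fewer than $w$ of them. Entering arcs are symmetric. □

Take the random tuple and the distribution $y$ from Section 3.1. Lay out the arcs on $[0,1)$, lane after lane and in lane order, giving $a$ a half-open interval of length $y(a)$. Draw $\xi_j$ uniformly from the interval of $a_j$. Then each $\xi_j$ is uniform on $[0,1)$. The *gate at a point* of $[0,1)$ is the gate of the arc that occupies it. The gate at 1 is empty.

**Theorem 4.1.** *Suppose that $G$ has no (h,w)-chain. Then $O(hwk\log(2hk))$ policies of fewer than $w$ arcs attain $\mathrm{rand}_{k,1}$. For fixed $h,w$, they can be found in polynomial time.*

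*Proof.* Take $\varepsilon=1/(4hk)$. The policies are the gates at the multiples of $1/(4kD)$. Consider an evader that has a short path. The arcs that stop it have mass at least $1/k$, and they lie on all its short paths. By Lemma 4.1(a), they have mass at least $1/(2kD)$ in one lane. So one of our points lies between two of the points they occupy in that lane. By (∗∗), its gate stops the evader. □

**Theorem 4.2.** *Fix $h,w,\ell$. There are a constant $c$ and a polynomial-time algorithm with the following guarantee. On every network with no (h,w)-chain, it returns at most $ck(\log_2 2k)^c$ policies of at most $4hw\ell$ arcs, whose value is at least $\mathrm{rand}_{k,\ell}\ge\mathrm{val}_{k,\ell}$.*

*Proof.* Increasing $k$ to a constant if necessary, we may assume that $k$ is large. Apply Lemma 4.1 with $\varepsilon=k^{-2}$, so that $H$ and $D$ are $O(\log k)$. Put
$$\beta=(4\ell^2H)^{-\ell},\qquad \beta_0=\beta^{2h}(2w\ell)^{-\ell},\qquad \gamma=\frac{\beta_0}{3\ell D},\qquad \delta=\frac{\beta_0\gamma^\ell}{k}.$$
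Then $1/\delta=k(\log k)^{O(1)}$. In particular, $\delta\ge4h\ell^2k^{-2}$ for large $k$.

*The policies.* Consider each box $Q=Q_1\times\dots\times Q_\ell$ of half-open dyadic intervals with $\Pr(\xi\in Q)\ge\delta$. For each $j$, choose at most $4h$ points among the endpoints of the dyadic intervals that contain $Q_j$. For every such choice, output the union of the gates at the chosen points.

Each policy has at most $4hw\ell$ arcs. Each side of $Q$ has length at least $\delta\ge2^{-H}$, so there are at most $(H+1)^\ell$ shapes of boxes. Boxes of one shape are disjoint, so each shape contributes at most $1/\delta$ boxes. Each box yields at most $(2H+3)^{4h\ell}$ policies. This gives the stated count, and the list can be enumerated in polynomial time.

It remains to show that each evader $i$ is stopped.

**Step 1: fix lanes.** Start with $W=W_i$ and $J=\emptyset$. While some $j\notin J$ and some lane Λ satisfy $\Pr(a_j\in\Lambda\mid W)\ge\gamma$, intersect $W$ with $\{a_j\in\Lambda\}$ and add $j$ to $J$. Call the lanes so chosen, and their cells, *fixed*.

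At the end, $\Pr(W)\ge\gamma^\ell/k$, so $\beta_0\Pr(W)\ge\delta$. By Lemma 4.1(a), every path $P$ satisfies
$$\Pr(W,\ a_j\in P\text{ for some }j\notin J)\le\ell D\gamma\Pr(W)+2h\ell\varepsilon<\beta_0\Pr(W).\tag{1}$$

**Step 2: fix pieces.** Each fixed cell has fewer than $2w\ell$ portals for the other fixed cells at its level. Split its lane into at most $2w\ell$ consecutive *pieces*. Two arcs belong to the same piece if, for each such portal $x$, their tails are both below $x$ or both at least $x$. A one-arc lane is a single piece.

Choose $V_0\subseteq W$ with $\Pr(V_0)\ge(2w\ell)^{-\ell}\Pr(W)$ on which each $a_j$ with $j\in J$ lies in one piece $\Pi_j$.

**Step 3: find separated events.** For $p=0,\dots,2h-1$, we construct $V_{p+1}\subseteq V_p$ with $\Pr(V_{p+1})\ge\beta\Pr(V_p)$. Thus all these events have probability at least $\beta_0\Pr(W)\ge\delta$.

Call a dyadic interval $I$ *light* if $\sum_j\Pr(\xi_j\in I\mid V_p)\le1/(2\ell)$. Intervals of length $2^{-H}$ are light, because this sum is at most $\ell k^{-2}/\delta$. At each length, fewer than $2\ell^2$ intervals are not light. So the maximal light intervals partition $[0,1)$ into at most $4\ell^2H$ parts. Hence some box $Q^{p+1}$ with light sides has $\Pr(\xi\in Q^{p+1}\mid V_p)\ge\beta$. Define
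$$V_{p+1}=V_p\cap\{\xi\in Q^{p+1}\},\qquad E_p=V_p\cap\Big\{\text{no coordinate of }\xi\text{ lies in }\bigcup_jQ^{p+1}_j\Big\}.$$
Lightness gives $\Pr(E_p)\ge\Pr(V_p)/2$. Put $E_{2h}=V_{2h}$. Each of $E_0,\dots,E_{2h}$ has probability at least $\beta_0\Pr(W)$.

For $p\ge1$, the side $Q^p_j$ has conditional probability 1 in coordinate $j$ given $V_p$, and it meets the light interval $Q_j^{p+1}$. Therefore $Q^{p+1}_j\subseteq Q^p_j$. Also $\Pr(\xi\in Q^{2h})\ge\delta$. So the union $X$ of the gates at the endpoints of all the sides $Q^p_j$ is one of our policies. Call these endpoints *chosen*.

Let $p<p'$. Let $z$ be any coordinate of an outcome in $E_p$, and let $z'$ be any coordinate of an outcome in $E_{p'}$. Then $z'$ lies in a side of $Q^{p+1}$, and $z$ does not. Hence
$$\text{some chosen point lies in }\big(\min\{z,z'\},\ \max\{z,z'\}\big].\tag{2}$$
Applying this to coordinate $j\in J$ of outcomes in $E_0$ and $E_1$ shows that each $\Pi_j$ contains an arc whose gate lies in $X$.

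**Step 4: $X$ stops $i$.** Let $P$ be a short path of $i$. On $W$ the tuple always meets $P$. By (1), for each $p\in\{0,\dots,2h\}$, there are an outcome in $E_p$ and a coordinate $j\in J$ with $a_j\in P$. This gives $2h+1$ arcs of $P$, each in some piece $\Pi_j$.

If two of them lie in the same lane, then $P$ meets $X$ by (2) and (∗∗). If one lies in a one-arc lane, then that arc belongs to $X$. Otherwise they lie in $2h+1$ distinct fixed cells, and three of these cells are at the same level.

Let $C$ be the middle one of the three along $P$. The first node $x$ and the last node $x'$ of $P$ in $C$ are both portals used in Step 2. Since $P$ uses an arc of a piece $\Pi_j$ in $C$, every arc $a\in\Pi_j$ satisfies $x\le\mathrm{tail}(a)<x'$. The part of $P$ from $x$ to $x'$ stays in $C$, so it meets the gate of every arc of $\Pi_j$. One of these gates lies in $X$. □

## 5 Conclusion

On a class of acyclic networks, $k\ell+1$ scenarios certify the value of AVA$_{k,\ell}$, up to more policies and a budget independent of $k$, exactly when the class excludes a relay. The same holds for one randomized policy. If the class excludes a chain of bundles and ℓ is fixed, then nearly linearly many policies with a constant-factor larger budget attain the randomized bound, and they can be computed in polynomial time.

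Three questions remain open. The constants in Theorem 3.2 come from Ramsey's theorem, and we do not know their true order. We do not know whether $k^{1+o(1)}$ policies suffice on every class that excludes a relay. Finally, our proofs use acyclicity throughout, and the obstructions in general directed graphs remain to be determined.
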